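# Exactly Optimal Signaling in Two Regimes of a Non-atomic Service Scheduling Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the service scheduling game of Heydaribeni and Savla. A continuum of agents choose when to join a queue whose server starts at a random time. A planner who sees this time privately recommends arrival times in order to minimize the expected social cost. We solve the planner's problem in two regimes. The first allows any positive cost weights and any prior whose range is at most the mean full information waiting time. The second allows any nonincreasing log-concave prior density, including all exponential and uniform ones, when the weight on waiting is at most the weight on late service. In both regimes the optimum over all information structures is unique and uses one arrival process per start time. It has an explicit form in terms of two functions of one variable, it is the solution of a convex program, and every equilibrium of the optimal signal produces it. For every prior with finite mean, we also show that each information structure has at most one equilibrium queue length process.

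## I. Introduction

People who need a service often know less than its operator about when it will start. What they are told determines when they come and how long they queue. Information design [2], [3] asks which disclosure gives the best equilibrium. With a continuum of receivers, the designer chooses a distribution over population flows for each state [4], [5].

When actions are continuous, a common method is to keep only the first-order obedience conditions and certify optimality by duality [6], [7]. This is justified when each receiver's problem is concave or single-peaked. In a queue, the shape of an agent's cost depends on the arrival process chosen by the designer, so no such property is available in advance.

Strategic arrival times have been studied since [8], [9], and [10] is a survey. The fluid game with a known opening time is the concert queueing game [11]. Equilibria under a fixed information structure are found in [12] for uncertain demand and in [13] for uncertain service rates. Information design for queues has addressed whether to join or stay [14], [15], which link to take [16], and public announcements in waiting-line auctions [17]. Correlated departure times in a finite bottleneck game are studied in [18].

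Heydaribeni and Savla [1] posed the problem of privately recommending arrival times when the service start is uncertain. They described the full information and no information equilibria. They also gave conditions under which full information is the only obedient strategy with short arrival windows. For longer windows they restricted the arrival processes and numerically solved a discretized generalized problem of moments (GPM). Their computed optimum used a single arrival process for each start time. They left open what the optimal strategy is, whether it needs randomization, and whether the restrictions cost anything.

We answer these questions under either of two assumptions, stated in Section II: (A) the prior is narrow, or (B) it has a nonincreasing log-concave density and waiting is not the more heavily weighted cost. Under either one we identify the unique optimal strategy (Theorem 3). It is optimal among all strategies, including those that randomize, send agents in batches, exceed the service rate or leave the server idle. Two supporting results need neither assumption. Theorem 1 shows that the queue and the social cost do not depend on equilibrium selection. Theorem 2 solves a convex relaxation for every bounded prior.

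The main difficulty is to show that the relaxed solution is regular enough to be globally obedient and to make idling useless. Several tools are borrowed. Monotonicity of the bottleneck delay is known from [19], [20], and full implementation in non-atomic games with finitely many actions is studied in [21]. The form of our solution resembles that of quadratically regularized optimal transport [22]. We use likelihood ratios as in [23], and an argument in the style of ironing [24].

Section II gives the model and Section III the obedience condition. Section IV treats equilibria under arbitrary information. Section V presents the convex program, Section VI the main theorem, and Section VII the resulting gain. Section VIII concludes. Proofs are in the Appendix.

## II. Problem Formulation

A unit mass of agents is served in order of arrival. Service starts at a random time $\tau\ge0$ with finite mean. We choose the time unit so that the service rate $\mu$ is $1$. We call $T=\tau+1$, the earliest time at which service can be complete, the *state*. Its essential infimum and supremum are $T_0$ and $T_1\le\infty$.

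An *arrival process* is any probability measure $m$ on $\mathbb R$. Ties are broken at random. Put
$$M(t)=m((-\infty,t))+\tfrac12m(\{t\}),\qquad I(t)=\sup_{s\le t}\big(s-\tau-m((-\infty,s))\big)^+ .$$
The cumulative idle time $I$ is nondecreasing and 1-Lipschitz, and we write $i=I'$. An agent who arrives at $t$ is served at time $a(t)=\tau+M(t)+I(t)\ge t$, on average if there is a tie. Her cost is
$$C(t)=c\,(a(t)-t)+(1-c)(a(t)-\tau)=a(t)-ct-(1-c)\tau ,$$
where $c\in(0,1)$. This is the cost of [1], with idle periods written out.

When $m$ has a density, also denoted by $m$, we use the following standard facts. The queue length $a(t)-\max\{t,\tau\}$ lies in $[0,1]$ and tends to $0$ at $\pm\infty$. Almost everywhere,
$$a'=m+i,\qquad i=0\text{ on }\{a(t)>t\},\qquad a'=1\text{ on }\{a(t)=t\}. \tag{1}$$
Under $m$, the service time $a(t)$ has density $1-i$ on $[\tau,\infty)$. We call $m$ *work-conserving* if $I(T)=0$, that is, if $m([t,\infty))\le T-t$ for all $t\le T$.

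A *signaling strategy* $\pi$ draws an arrival process $m$ given $\tau$, and privately recommends times distributed according to $m$. The planner minimizes
$$\bar s(\pi)=\mathbb E\int C\,dm$$
over obedient strategies. Under full information, agents arrive at rate $c$ on $(T-1/c,T)$ and each pays $1-c$ [1], [11]. Their mean wait is $(1-c)/(2c)$.

We place no restriction on arrival processes. The main theorem needs one of the following conditions on the primitives.

**Assumptions:**

- **(A)** $T_1-T_0\le(1-c)/(2c)$. The prior is otherwise arbitrary.
- **(B)** $c\le1/2$, and $T$ has a density $f$ that is positive, nonincreasing and log-concave on $(T_0,T_1)$.

## III. Obedience Condition

**Definition 1.** A strategy is *obedient* if $\mathbb E\int C\,dm\le\mathbb E\int C\circ\varphi\,dm$ for every Borel map $\varphi:\mathbb R\to\mathbb R$.

Equivalently, almost every recommendation minimizes the posterior expected cost of its recipient. Taking $\varphi=0$ shows that an obedient strategy has finite cost.

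**Lemma 1.** *Under an obedient strategy, $m$ has a density almost surely, $\mathbb E\int m^2<\infty$, and*
$$\mathbb E\big[m(t)(a'(t)-c)\big]=0\quad\text{for a.e. }t. \tag{2}$$
*In particular, $\mathbb E\,m(t)^2\le c\,\mathbb E\,m(t)$ for a.e. $t$.*

Equation (2) is the first-order condition of [1, Lemma 2]. It is stated there to be sufficient as well, but it is not sufficient in general. Let $\tau$ be known and shift the full information process earlier by $\varepsilon>0$. Then (2) holds and every agent pays $1-c+c\varepsilon$, while arriving at $T$ costs $1-c$. We will therefore check all deviations.

## IV. Equilibria under Arbitrary Information

An *information structure* is a random probability measure on a standard Borel signal space, jointly distributed with $\tau$. It gives the distribution of signals in the population. A *policy* is a Markov kernel from signals to arrival times, and it induces a random arrival process $m$ with cost function $C$. The policy is an *equilibrium* if $\mathbb E\int C\,dm\le\mathbb E\int C\,d\tilde m$ for the process $\tilde m$ induced by any other policy.

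The arrival process of any equilibrium is obedient. A lower bound for obedient strategies is therefore a lower bound for all information structures.

**Theorem 1.** *For any prior with finite mean and any $c\in(0,1)$, all equilibria of a given information structure have the same social cost and, almost surely, the same queue length process.*

In particular, the two candidate no information equilibria in [1, Theorem 2] cannot be distinct equilibria.

## V. Convex Formulation

Consider the following program over families of densities $x_T$, one for each state:
$$
\begin{aligned}
V=\min_x\quad&\mathbb E\int (T-t)\,x_T(t)\,dt\\
\text{s.t.}\quad&x_T\ge0,\qquad x_T(t)=0\text{ for }t>T,\qquad \int x_T=1,\\
&\mathbb E\,x_T(t)^2\le c\,\mathbb E\,x_T(t)\quad\text{for a.e. }t .
\end{aligned}\tag{P}
$$
For a work-conserving obedient strategy, $x=\mathbb E[m\mid\tau]$ is feasible by Lemma 1 and Jensen's inequality. The social cost of that strategy is $\frac12-c$ plus $c$ times the objective of (P).

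Let $\nu$ be a measurable function of the state with $T-\nu(T)$ bounded. A state is *live* at time $t$ if $T\ge t$. A time is *active* if $\mathbb P(T\ge t>\nu(T))>0$. At active times define
$$g_T(t)=\frac c2\left(1+\frac{t-\nu(T)}{L(t)}\right)^{+},\qquad m^\nu_T(t)=g_T(t)\,\mathbf 1\{t\le T\}, \tag{3}$$
where $L(t)>0$ solves
$$\mathbb E\,m_T^\nu(t)^2=c\,\mathbb E\,m_T^\nu(t). \tag{4}$$
At other times put $m^\nu=0$. We write
$$\psi(t)=t+L(t),\qquad \chi(t)=t-L(t),\qquad Q(T)=\int m_T^\nu(t)\,dt .$$
Let $\mathbb P_t$ be the prior reweighted by $m_T^\nu(t)$, with expectation $\mathbb E_t$. When $Q=1$, this is the posterior of an agent who is told $t$. Let $\mathcal K_t$ be the set of square-integrable functions $x\ge0$ of the state that vanish off the live states and satisfy $\mathbb Ex^2\le c\,\mathbb Ex$.

**Lemma 2.** *At each active time, (4) has exactly one solution $L(t)>0$, and the following hold.*

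1. *$m^\nu(t)$ is the unique maximizer of $\mathbb E[(t-\nu)x]$ over $\mathcal K_t$.*
2. *$\mathbb E_t\,g_T(t)=c$ and $\mathbb E_t\,\nu=\chi(t)$.*

*If $\nu$ is nondecreasing, the following also hold.*

3. *Let $t<s$ be active with $\psi(t)\le\psi(s)$. Then $\mathbb P_s$ stochastically dominates $\mathbb P_t$, and also $\mathbb P_t(\cdot\mid T\ge s)$ when this is defined.*
4. *$\chi$ is nondecreasing on the active times.*
5. *$\mathbb E[m_T^\nu(t)\mid T\in B]\le c$ for every $t$ and every upper set $B$ of positive probability.*

**Definition 2.** The function $\nu$ is *balanced* if, on a set of states of probability one, it is nondecreasing and $Q=1$.

**Theorem 2.** *If $\nu$ is balanced, then $m^\nu$ is the unique solution of (P). A balanced $\nu$ exists for every bounded prior and every $c\in(0,1)$.*

We denote this solution by $m^*$ and put $t_0=\operatorname{ess\,inf}\nu$. Equation (4) says that $L(t)$ is the root mean square of $t-\nu(T)$ over the states that have arrivals at $t$. For a prior with $n$ points, the solution is thus described by $n$ numbers, which solve the $n$ equations $Q=1$.

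## VI. Structural Results

Program (P) ignores nonlocal deviations and excludes arrivals after $T$. It also does not ensure that its solution keeps the server busy. The next two lemmas supply the regularity needed to close these gaps.

**Lemma 3.** *Assume (A), let $\nu$ be balanced, and put $D=2(1-c)/(3c)$. Then, almost surely,*
$$T_0-1/c\le\nu\le T_0-1/c+D<T_0-1 .$$
*All times in $(t_0,T_1)$ are active, $g_T(t)<1$ at all active $t\ge T_0-\frac12$, and $m^*$ is work-conserving.*

**Lemma 4.** *Let $T$ have a density as in (B), with bounded or unbounded support, and let $c\in(0,1)$. There is a balanced $\nu$ whose active times are $(t_0,T_1)$, for which $\psi$ and $\chi$ are nondecreasing and*
$$m^*\le 2c .$$
*Moreover, $L\le2/c$ on $(t_0,T_1)$ and $L\ge1/(12c)$ on $[T_0,T_1)$.*

**Theorem 3 (Optimal Signaling).** *Assume (A) or (B). Let $\pi^*$ be the strategy that uses the single arrival process $m_T^*$ in state $T$.*

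1. *$\pi^*$ is obedient and work-conserving, and $\bar s(\pi^*)=\frac12-c+cV$.*
2. *Every obedient strategy $\pi$ has $\bar s(\pi)\ge\bar s(\pi^*)$, with equality only if $m=m_T^*$ almost surely.*
3. *Every equilibrium of the information structure $\pi^*$ has arrival process $m_T^*$ almost surely.*

*In (B), the condition $c\le1/2$ may be replaced by the condition $m^*\le1$.*

In these regimes the planner only needs to give each agent an independent draw from the density $m_T^*$. Nothing is lost by assuming work conservation, as the GPM formulation of [1] does. Under (B), nothing is lost by the rate bound $m\le\mu$ of [1] either.

As an example, take two states satisfying (A), where the early one has probability $p$. Put $d=\nu(T_1)-\nu(T_0)$ and measure time from $t_0$. On $(0,d/2)$, agents arrive only in the early state, at rate $c$. On $(d/2,T_0)$ they arrive in both states, at the rates (3) with
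$$L(t)=\sqrt{p\,t^2+(1-p)(t-d)^2}.$$
On $(T_0,T_1)$ they arrive only in the late state, at rate $c$. The first and last recommendations reveal the state, and the others leave it uncertain.

## VII. Value of Private Signals

**Corollary 1.** *Under (A) or (B),*
$$\tfrac{17}{18}-c\le\bar s(\pi^*)\le1-c .$$
*For fixed $c\le1/2$ and exponential priors, $\bar s(\pi^*)\to\frac{17}{18}-c$ as $\mathbb E\tau\to\infty$.*

A planner who could dictate arrival times would achieve $(1-c)/2$. At $c=1/2$, the best signal for a very diffuse exponential prior therefore removes close to $2/9$ of the avoidable cost of full information.

## VIII. Conclusion

We have found the optimal information structure of the service scheduling game for narrow priors, and for nonincreasing log-concave priors when $c\le1/2$. In these regimes the problem over distributions of arrival processes reduces exactly to (P), and the optimum does not rely on equilibrium selection.

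We have not solved the problem for all priors and weights. For example, Theorem 2 covers the seven-point prior used numerically in [1], but Theorem 3 does not. Whether idling or randomization helps outside our assumptions is not settled here.

## Appendix

### A. Proof of Lemma 1

The deviation $\varphi(t)=t-\delta$ gives $\mathbb E\int[a(t)-a(t-\delta)]\,dm\le c\delta$. The integrand is at least $m((t-\delta,t))+\frac12m(\{t\})$, so
$$\mathbb E\,(m\otimes m)\{|t-s|<\delta\}\le2c\delta .$$
The densities $m_\delta(t)=m((t-\delta,t])/\delta$ therefore satisfy $\mathbb E\int m_\delta^2\le2c$. They converge weakly to $m$ as $\delta\to0$. Fatou's lemma and weak compactness in $L^2$ show that $m$ has a density with $\mathbb E\int m^2\le2c$.

Now let $\tilde m$ be any random probability density such that $\mathbb E\int\tilde m^2<\infty$ and $\mathbb E\int C\,d\tilde m\le\mathbb E\int C\circ\varphi\,d\tilde m$ for all $\varphi$. Take $\varphi(t)=t+\delta\mathbf 1_B(t)$ for a Borel set $B$, divide by $\delta$, and let $\delta\to0$ from both sides. The difference quotients of $M$ converge to $m$ in $L^2(\mathbb P\otimes dt)$. Those of $I$ converge boundedly to $i$ almost everywhere. Hence
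$$\mathbb E[\tilde m(t)(a'(t)-c)]=0\quad\text{for a.e. }t. \tag{5}$$
The choice $\tilde m=m$ gives (2). The last claim follows from $a'\ge m$. ∎

### B. Proof of Theorem 1

Let $m$ and $\tilde m$ come from two equilibria, and put $d=a-\tilde a=C-\tilde C$. By Lemma 1, $d$ is locally absolutely continuous. It is bounded and vanishes at $\pm\infty$. Integrating $dd'$ and using (1) gives
$$\int d\,(m-\tilde m)\,dt=\int\big[(\tilde a-t)\,i+(a-t)\,\tilde i\,\big]dt\ge0. \tag{6}$$
The numbers $\mathbb E\int C(\tilde m-m)$ and $\mathbb E\int\tilde C(m-\tilde m)$ are nonnegative by the equilibrium conditions. Their sum is minus the expectation of (6). So both are zero, and (6) is zero almost surely.

Each policy is thus a best response to both cost functions. By (5), the four integrals $\mathbb E\int ma'$, $\mathbb E\int\tilde ma'$, $\mathbb E\int m\tilde a'$ and $\mathbb E\int\tilde m\tilde a'$ all equal $c$. Hence $\mathbb E\int(m-\tilde m)d'=0$.

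On the set where $i>0$ or $\tilde i>0$, the vanishing of (6) gives $a=\tilde a=t$, and so $d'=0$, almost everywhere. Elsewhere $d'=m-\tilde m$. Therefore $\mathbb E\int(d')^2=0$ and $a=\tilde a$. Finally, $\mathbb E\int Cm=\mathbb E\int C\tilde m=\mathbb E\int\tilde C\tilde m$. ∎

### C. Proof of Lemma 2

Equation (4) is equivalent to
$$\mathbb E\Big[\Big(\max\Big\{\frac{t-\nu}{L},-1\Big\}^2-1\Big)\mathbf 1\{T\ge t\}\Big]=0. \tag{7}$$
At an active time, the left side is continuous and strictly decreasing in $L$, from $+\infty$ to $-\mathbb P(T\ge t)$. This gives existence and uniqueness.

1) Since $c(\psi-\nu)\le2Lg$, every $x\in\mathcal K_t$ satisfies
$$c\,\mathbb E[(t-\nu)x]\le\mathbb E[c(\psi-\nu)x-Lx^2]\le L\,\mathbb E(m^\nu)^2-L\,\mathbb E(x-m^\nu)^2 .$$
Both inequalities are equalities at $x=m^\nu$.

2) The first identity is (4). The second follows because
$$g_T(t)-c=\frac{c\,(\chi(t)-\nu(T))}{2L(t)}\qquad\text{when }\nu(T)\le\psi(t). \tag{8}$$

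3) The density of $\mathbb P_t(\cdot\mid T\ge s)$ with respect to $\mathbb P_s$ is proportional to $(\psi(t)-\nu)^+/(\psi(s)-\nu)$, which is nonincreasing in $T$. The remaining mass of $\mathbb P_t$ lies below $s$.

4) If $t<s$ and $\chi(s)<\chi(t)$, then $\psi(s)>\psi(t)$. Parts 2 and 3 then give $\chi(s)\ge\chi(t)$, a contradiction.

5) By (4) and Jensen's inequality, the average of $m^\nu_T(t)$ over the live states is at most $c$. The rate is nonincreasing among live states and zero in the others. ∎

### D. Proof of Theorem 2

Let $h_t(\nu)=\max_{x\in\mathcal K_t}\mathbb E[(t-\nu)x]$. At an inactive time the maximum is $0$. The maximizer $x=0$ is then unique unless $\mathbb P(\nu=t)>0$, which happens for only countably many $t$. So $m^\nu(t)$ is the unique maximizer for a.e. $t$.

Every feasible point $x$ of (P) satisfies
$$\mathbb E\int(T-t)x_T\,dt\ge\mathbb E[T-\nu]-\int h_t(\nu)\,dt ,$$
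with equality exactly when $x=m^\nu$ almost everywhere. If $\nu$ is balanced, $m^\nu$ is feasible. This proves the first claim.

For a bounded prior and bounded $\nu$, define
$$H(\nu)=\mathbb E\nu+\int h_t(\nu)\,dt .$$
The set $\mathcal K_t$ is closed and convex, and its elements have $L^2$ norm at most $c$. Thus $h_t$ is convex and $c$-Lipschitz in $L^2$, and it is Gateaux differentiable wherever its maximizer is unique. It vanishes for $t\notin[\inf\nu,T_1]$. By dominated convergence, the derivative of $H$ in a bounded direction $\delta$ is
$$\mathbb E[(1-Q)\delta]. \tag{9}$$

Put $\underline\nu=T_0-3/c$ and $\bar\nu=2T_1-\underline\nu$. By weak compactness, $H$ has a minimizer on $\{\underline\nu\le\nu\le\bar\nu\}$. By (9), almost surely $Q<1$ implies $\nu=\underline\nu$, and $Q>1$ implies $\nu=\bar\nu$.

If $\nu=\underline\nu$ with positive probability, those states have rate above $c/2$ throughout $(\underline\nu,T_0)$, so $Q>1$ there. Where $\nu=\bar\nu$ we have $Q=0$, because $\psi=2t-\chi\le\bar\nu$. Hence $Q=1$ almost surely.

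Finally, with $L$ fixed, the integral of (3) is nondecreasing in $T$, and strictly decreasing in $\nu(T)$ where it is finite and positive. So $Q=1$ forces $\nu$ to be nondecreasing. ∎

### E. Proof of Lemma 3

Every $t\in(t_0,T_0)$ is active, and $\chi(t)\ge t_0$. Along states with $\nu(T)\to t_0$, the rate $g_T(t)$ tends to a limit of at least $c$, by (8). Fatou's lemma gives $c(T_0-t_0)\le1$, which is the lower bound on $\nu$.

Let $r=T_0-1/c+D+\eta$, with $\eta>0$ so small that $r<T_0$. Suppose $B=\{\nu>r\}$ has positive probability. Since $\psi(t)\le2t-t_0$, states in $B$ have no arrivals before $r-(D+\eta)/2$. Their rate is at most $c/2$ before $r$. After $r$, their average rate is at most $c$ by Lemma 2. Since (A) says $T_1-T_0\le3D/4$,
$$1\le \tfrac c4(D+\eta)+c(T_1-r)\le1-\tfrac34c\eta ,$$
a contradiction. This proves the upper bound, and it follows that all of $(t_0,T_1)$ is active.

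Because $\chi(t)=\mathbb E_t\nu$, we now have
$$|\chi(t)-\nu(T)|\le D,\qquad L(t)\ge t-T_0+1\ge t-\tau. \tag{10}$$
For $t\ge T_0-\frac12$, (8) and (10) give $g_T(t)\le c+cD<1$. So the mass arriving after $t$ in state $T$ is at most $T-t$ when $0\le T-t\le\frac12$.

When $T-t>\frac12$, this mass is at most the corresponding mass in any later state, since later states have lower rates up to time $t$. Averaging over the states $T'\ge T$ and using Lemma 2 bounds it by
$$c(T_1-t)\le c(T-t)+\tfrac12(1-c)\le T-t .$$
Hence $m^*$ is work-conserving. ∎

### F. Proof of Lemma 4

We minimize $H$ under an artificial constraint on the slope of $\nu$, and then show that the constraint does not bind. In Steps 1–6, $T_1$ is finite and $f$ is positive and Lipschitz on $[T_0,T_1]$. Step 7 removes these conditions.

Let $\mathcal N$ be the set of Lipschitz functions on $[T_0,T_1]$ with $0\le\nu'\le2$. For $\nu\in\mathcal N$ put
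$$\theta(t)=\max\{t,T_0\},\qquad z(t,T)=\frac{(\psi(t)-\nu(T))^+}{L(t)},\qquad k(t)=z(t,\theta(t)).$$
Thus $g=cz/2$, and $ck(t)/2$ is the largest rate at time $t$. A time $t<T_1$ is active exactly when $\nu(\theta(t))<t$. On this open set $L$ is continuous, by (7), and (4) reads
$$\int_{\theta(t)}^{T_1}f\,z(z-2)\,dT=0. \tag{11}$$
In particular $z(t,T_1)\le2\le k(t)$, that is,
$$t-\nu(T_1)\le L(t)\le t-\nu(\theta(t)). \tag{12}$$

**Step 1: for $\nu\in\mathcal N$, $\psi$ is strictly increasing on every interval of active times.**

Fix an active $t$. Write $L=L(t)$, $y(T)=(\psi(t)-\nu(T))^+$ and $\Phi=y(y-2L)$. Define
$$F(s)=\int_{\theta(s)}^{T_1}f\,y\,\big(y-2(\psi(t)-s)\big)\,dT .$$
Then $F(t)=0$. For $s$ near $t$, $F(s)>0$ implies $L(s)>\psi(t)-s$, by the monotonicity in (7). Since $\psi$ is continuous, it suffices to show that the right derivative
$$F'(t+)=2\int_{\theta(t)}^{T_1}fy\,dT-\mathbf 1\{t\ge T_0\}f(t)\Phi(t)$$
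is positive. This is clear for $t<T_0$.

For $t\ge T_0$, take all integrals over $[t,T_1]$. The function $\Phi$ is first nonnegative and then nonpositive, with $\int f\Phi=0$ and $\Phi(T_1)\le0$. Since $f'/f$ is nonincreasing, $\int f'\Phi\ge0$. Integration by parts gives
$$f(t)\Phi(t)\le-\int f\Phi'=\int_{\{y>0\}}2f\,\nu'\,(y-L)<\int\frac{fy^2}{L}=2\int fy .$$
Here we used $2\nu'(y-L)\le4(y-L)^+\le y^2/L$. For $y>0$, equality requires both $y=2L$ and $\nu'=2$, which can hold only on a null set. This proves Step 1.

Since $\chi$ is also nondecreasing, $L$ is 1-Lipschitz on every interval of active times.

**Step 2: the constrained minimizer.**

Using $x\equiv c$ for $t\le T_0$ gives $H(\nu)\ge\mathbb E\nu+\frac c2((T_0-\mathbb E\nu)^+)^2$. By the Arzelà–Ascoli theorem, $H$ has a minimizer $\nu$ on $\mathcal N$, which we now fix. Put
$$\Gamma(T)=\int_T^{T_1}f\,(1-Q).$$
The derivative (9) equals $\delta(T_0)\Gamma(T_0)+\int\Gamma\delta'$. Hence $\Gamma(T_0)=\Gamma(T_1)=0$, and almost everywhere $\nu'=0$ on $\{\Gamma>0\}$ and $\nu'=2$ on $\{\Gamma<0\}$.

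On a component of $\{\Gamma>0\}$, $\nu$ would be constant and $Q$ nondecreasing. Then $\Gamma'=f(Q-1)$ could not pass from positive to negative values, although $\Gamma$ vanishes at both ends. Therefore $\Gamma\le0$.

**Step 3: $\nu(T)<T$ on $[T_0,T_1]$.**

Otherwise let $r$ be the first state with $\nu(r)\ge r$. States $T\ge r$ have no arrivals before time $r$. Indeed, if $r=T_0$, no earlier time is active. If $r>T_0$, then $\psi(t)$ increases strictly to $r=\nu(r)$ as $t\uparrow r$, by Step 1 and (12).

Suppose $r<T_1$, and let $p_\delta=\mathbb P(r<T<r+\delta)\ge f(T_1)\delta$. By the Cauchy–Schwarz inequality and $\mathbb E(m^\nu)^2\le c^2$,
$$\int_r^{r+\delta}fQ\le c\,\delta\sqrt{p_\delta}<p_\delta$$
for small $\delta$. So $\Gamma<0$ just to the right of $r$. Let $r'$ be the right end of that component of $\{\Gamma<0\}$. On $(r,r')$ we have $\nu'=2$, so no time there is active and $Q=0$. Then $\Gamma$ decreases strictly on $(r,r')$, contradicting $\Gamma(r')=0$.

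Suppose $r=T_1$, and fix a small $\delta<1/c$. States close enough to $T_1$ have $\nu>\psi(T_1-\delta)$, so all their arrivals come after $T_1-\delta$. By Lemma 2, their average $Q$ is at most $c\delta<1$. This contradicts $\Gamma\le0$.

**Step 4: the slope of $\nu$.**

The active times are now $(t_0,T_1)$. By (12), $L$ extends continuously with $L(t_0)=0$, $L(T_1)>0$ and $k(T_1)=2$. Also $\nu$ is strictly increasing. On an interval where it were constant we would have $\Gamma=0$, and hence $Q=1$ a.e., while $Q$ would increase strictly.

For $T>T_0$, arrivals begin at $\sigma(T)=\psi^{-1}(\nu(T))>t_0$. Define the continuous function
$$J(T)=\int_{\sigma(T)}^T\frac{dt}{L(t)} .$$
Since $L(\sigma)=\nu-\sigma$ and $L$ is 1-Lipschitz,
$$J(T)\ge\int_\sigma^\nu\frac{dt}{\nu-2\sigma+t}+\int_\nu^T\frac{dt}{L(T)+T-t}=\ln(2k(T)). \tag{13}$$
The function $Q$ is locally Lipschitz on $(T_0,T_1]$, with
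$$Q'=\tfrac c2\,(k-J\nu')\quad\text{a.e.} \tag{14}$$
Almost everywhere on $\{\Gamma=0\}$ we have $Q=1$, and so $Q'=0$. Therefore, at almost every state,
$$\nu'=2\qquad\text{or}\qquad\nu'=k/J. \tag{15}$$

**Step 5: the main estimate.**

Suppose that $t\in(t_0,T_1)$ has $Z:=k(t)\ge4$, and that $k\le2J$ at all states after $\theta(t)$. Parametrize the states that have arrivals at time $t$ by $z=z(t,T)$. This decreases strictly from $Z$ to some $z_1\ge0$, and $z_1<2$ by (11). In this step $k$ and $J$ are evaluated at $T$.

Put $\omega=1/\nu'$. By (15),
$$dT=L(t)\,\omega\,|dz|,\qquad \tfrac12\le\omega\le J/k\le J/2 .$$
Let $J_*$ be the value of $J$ at $z=2$. We claim that
$$zJ\ge2J_*\ \text{ for }z\ge2,\qquad\text{and}\qquad\int_2^Zz(z-2)\,\omega\,dz<J_*. \tag{16}$$

Since $\sigma$ is increasing, $dJ\le dT/L(T)$ as measures. By Step 1,
$$kL(T)=\psi(T)-\nu(T)\ge zL(t).$$
Hence $dJ\le(\omega k/z)|dz|\le(J/z)|dz|$. So $zJ$ is nonincreasing in $T$, which is the first claim.

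For the second claim, $\nu'\le2$ gives $T-t\ge L(t)(Z-z)/2$. Also $t-\nu(T)=L(t)(z-1)$. Adding these and using $Z\ge4$,
$$(k-1)L(T)=T-\nu(T)\ge\tfrac12L(t)(z+2).$$
Therefore
$$dJ\le\frac{2\omega(k-1)}{z+2}\,|dz|\le\frac{2(J-\omega)}{z+2}\,|dz|. \tag{17}$$
On $[0,2]$ define
$$p(z)=z\max\{2-z,\tfrac13\},\qquad W(z)=\int_0^z\frac{p(u)}{2(u+2)}\,du .$$
Then $W(2)\le3-4\ln2+\frac1{72}<\frac14$. Also $2W\le p$. On $[0,1]$ this holds because $p$ is increasing, so that $W\le p/4$. On $[1,2]$ it holds because $p\ge5/9$. For $z\le2$, (17) now gives
$$d\big((z+2)WJ\big)+p\,\omega\,|dz|\le-\big(\tfrac p2-W\big)(J-2\omega)\,|dz|\le0 .$$
Integrating as $z$ falls from $2$ to $z_1$ yields
$$\int_{z_1}^2z(2-z)\,\omega\,dz\le4W(2)J_*<J_* .$$
Finally, $f$ is nonincreasing and $z(z-2)$ changes sign once, from positive to negative, as $T$ grows. So (11) implies $\int z(z-2)\,dT\le0$. Together with the last display, this proves (16).

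**Step 6: $\nu$ is balanced and $k<4$.**

Suppose $k\ge2J$ at some state in $(T_0,T_1]$, and let $t$ be the last such state. Since $k(T_1)=2$, (13) gives $t<T_1$. By continuity, $Z=k(t)=2J(t)\ge2\ln(2Z)$. The concave function $2\ln(2Z)-Z$ is positive at $2$ and at $4.3$, so $Z>4.3$.

Step 5 applies. The first part of (16) gives $J_*\le Z^2/4$. The second part, with $\omega\ge\frac12$, gives
$$\frac{(Z-2)^2(Z+1)}6<\frac{Z^2}4 .$$
This fails at $Z=4.3$, where the two sides are $4.67\ldots$ and $4.62\ldots$, and the ratio of the left side to the right increases with $Z$. Hence $k<2J$ everywhere.

By (14), $Q$ now decreases strictly on any component of $\{\Gamma<0\}$. Then $\Gamma'$ cannot pass from negative to positive values there, so no such component exists. Thus $\Gamma\equiv0$, $Q=1$ and $\nu'=k/J$.

Suppose next that $k\ge4$ at some time. Since $k$ is continuous on $[T_0,T_1]$, we can choose $t\in(t_0,T_1)$ with $Z=k(t)\ge\max\{4,\max_{[T_0,T_1]}k\}$. For $z\ge2$ we have $\omega=J/k\ge2J_*/(zZ)$, and so
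$$\int_2^Zz(z-2)\,\omega\,dz\ge\frac{(Z-2)^2}{Z}\,J_*\ge J_* .$$
This contradicts (16). So $k<4$ and $m^*\le2c$.

**Step 7: uniform bounds and general densities.**

Put $\ell=T-\nu(T)$. The rate exceeds $c/2$ on $(\nu(T),T)$, so $\ell\le2/c$. By (12), $L\le2/c$. Hence $m_T^*$ vanishes before $T-4/c$.

For $t<\nu(T)$ we have $\psi(t)-\nu\le\psi(T)-\nu\le2\ell$, and so $z\le2\ell/(2\ell+\nu-t)$. Also $\nu-\sigma=L(\sigma)\le2/c$. Using $m^*\le2c$ after time $\nu(T)$, we get
$$1=Q\le2c\ell+c\ell\ln\big(1+1/(c\ell)\big),$$
which forces $\ell\ge1/(4c)$. Moreover, $k\le4$ gives $L(t)\ge(t-\nu(\theta(t)))/3$. Thus $L\ge(t-t_0)/3$ before $T_0$, and $L\ge1/(12c)$ from $T_0$ on.

For a general density as in (B), condition the prior on $T\le T^j$, where $T^j<T_1$ and $T^j\uparrow T_1$. The conditioned densities are positive and Lipschitz, so the preceding steps give pairs $(\nu_j,L_j)$. Set $L_j=0$ before the first active time. The functions are uniformly Lipschitz and satisfy the bounds above, so a subsequence converges locally uniformly.

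The limit has $\nu(T)<T$ and $L>0$ on $(t_0,T_1)$. All rates are at most $2c$ and vanish unless $0\le T-t\le4/c$. Dominated convergence therefore preserves (4) and $Q=1$. The monotonicity properties and the bounds also pass to the limit. ∎

### G. Proof of Theorem 3

Under (A), $m^*$ is work-conserving by Lemma 3. Under (B), take $\nu$ from Lemma 4. Then $m^*\le1$, which implies work conservation, and this is the only use of $c\le1/2$. In both cases $t_0\le\tau$, and the formula for $\bar s(\pi^*)$ follows from Section V.

**Obedience.** Under $m^*$, $a'(s)$ equals $0$ for $s<t_0$, $g_T(s)$ for $t_0<s<T$, and $1$ for $s>T$. For an agent who is told $t$, the expected cost of arriving at $s$ has derivative $\mathbb E_t\,a'(s)-c$. We show that this is at most $0$ for $s<t$ and at least $0$ for $s>t$. Only active $s$ need to be considered. We use Lemma 2 and the fact that $g_T(s)$ is nonincreasing in $T$.

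- If $s<t$ and $\psi(s)\le\psi(t)$, then $\mathbb E_t\,a'(s)=\mathbb E_t\,g_T(s)\le\mathbb E_s\,g_T(s)=c$.
- If $s<t$ and $\psi(s)>\psi(t)$, then (8) at time $s$ holds $\mathbb P_t$-almost surely. So $\mathbb E_t\,a'(s)-c=c(\chi(s)-\chi(t))/(2L(s))\le0$.
- If $s>t$ and $\psi(s)\ge\psi(t)$, then $a'(s)=1>c$ on $\{T<s\}$, and $\mathbb E_t[g_T(s)\mid T\ge s]\ge\mathbb E_s\,g_T(s)=c$ whenever the conditioning event has positive probability.
- If $s>t$ and $\psi(s)<\psi(t)$, we are in case (A). Lemma 3 gives $a'(s)\ge g_T(s)\ge c(\psi(s)-\nu)/(2L(s))$ in every state. So $\mathbb E_t\,a'(s)-c\ge c(\chi(s)-\chi(t))/(2L(s))\ge0$.

This proves part 1.

**A lower bound for all strategies.** Extend $L$ by $0$ for $t\le t_0$. Beyond a finite $T_1$, keep $\chi$ constant in case (A) and $L$ constant in case (B). Then (10) holds for $t\ge\tau$ in case (A), and $\psi,\chi$ remain nondecreasing in case (B).

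Let $\pi$ be obedient. Its cost is finite and $C\ge\min\{c,1-c\}|t-\tau|$, so $\mathbb E\int|t|\,dm<\infty$. Since $L$ grows at most linearly, we may multiply (2) by $L$ and integrate. This gives
$$\bar s(\pi)+(1-c)\mathbb E\tau=\mathbb E\,\Lambda(m),\qquad \Lambda(m)=\int(a-c\psi+La')\,m\,dt .$$
The same identity holds for $\pi^*$. It remains to show, in almost every state, that $\Lambda(m)>\Lambda(m_T^*)$ for every square-integrable density $m\ne m_T^*$ with finite mean.

Fix the state and write $\nu=\nu(T)$. Let $n$ be a Borel function of at most linear growth, with $n=\nu$ on $(-\infty,\tau]$ and $n(t)\le n(a(t))$ for all $t$. Put
$$g=\frac{c(\psi-n)^+}{2L},\qquad U_n=t-cn-Lg^2 ,$$
with $g=0$ where $L=0$. Then $2Lg-c\psi\ge-cn$ everywhere. By (1), almost everywhere,
$$ma'\ge2gm-g^2(1-i)+(m-g)^2\mathbf 1\{i=0\}.$$
This is an identity where $i=0$. Where $i>0$, we have $a'=1$ and $m=1-i$, and it reduces to $m(1-g)^2\ge0$.

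Since service times have density $1-i$, we also have $\int(a-cn)m\ge\int_\tau^\infty(t-cn)(1-i)$. Combining these inequalities,
$$\Lambda(m)\ge\int_\tau^\infty U_n(1-i)\,dt-\int_{-\infty}^\tau Lg^2\,dt+\int_{\{i=0\}}L(m-g)^2\,dt. \tag{18}$$
For $m=m_T^*$ and $n\equiv\nu$, direct substitution gives
$$\Lambda(m_T^*)=\int_\tau^TU_\nu\,dt-\int_{-\infty}^\tau Lg^2\,dt .$$
The last integral is finite almost surely by (4).

If $I(T)=0$, take $n\equiv\nu$. Then (18) gives $\Lambda(m)-\Lambda(m_T^*)\ge\int_{t_0}^TL(m-m_T^*)^2$. This is positive unless $m=m_T^*$, because $m_T^*$ has all its mass in $(t_0,T)$.

If $I(T)>0$, note that $\int_T^\infty(1-i)=\int_\tau^Ti=I(T)$. By (18), it suffices to find $n$ and a number $u$ such that, almost everywhere,
$$U_n\ge U_\nu\text{ on }(\tau,T),\qquad U_n\ge u\text{ on }(T,\infty),\qquad U_\nu<u\text{ on }(\tau,T)\cap\{i>0\}. \tag{19}$$

**Choice of $n$ in case (B).** Take $n=\nu$ up to time $T$, and
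$$n(t)=\max\Big\{\nu,\ \max_{T\le s\le t}\big(\psi(s)-2L(s)/c\big)\Big\}\qquad(t\ge T).$$
Since $m^*\le1$, the function $n$ is continuous at $T$. It is nondecreasing and Lipschitz. Also $0\le g\le1$, and $(1-g)n'=0$ almost everywhere. Differentiation on $(\tau,\infty)$ gives
$$U_n'=\tfrac12\psi'\,(1-2cg+g^2)+\tfrac12\chi'\,(1-g^2)-c(1-g)n'\ge0 .$$
Since $\psi'+\chi'=2$, equality requires $\psi'=0$ and $g=1$. On $(\tau,T)$, the condition $g=1$ means $c(\psi-\nu)=2L$, which forces $\psi'=2/(2-c)$ almost everywhere on that set. So $U_n$ is strictly increasing on $(\tau,T)$, and (19) holds with $u=U_n(T)$.

**Choice of $n$ in case (A).** For $t\ge\tau$ and $n\le\nu$ we have $\psi\ge n$, and therefore
$$U_n=R(t)+c(1-c)(\nu-n)-\frac{c^2(\chi-n)^2}{4L},\qquad R(t)=(1-c^2)t-c(1-c)\nu .$$
By (10) and $cD=\frac23(1-c)$, we obtain three bounds:

- $U_\nu\le R$ for $t\ge\tau$;
- $U_\nu\ge R-(1-c)^2/9$ for $t\ge T$;
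- $U_{\nu-D}\ge R$ for $t\ge T-\frac13$.

Let $e\le\infty$ be the first time $t\ge T-\frac13$ with $a(t)=t$. Take $n=\nu$ on $(-\infty,e]$ and $n=\nu-D$ after $e$. Since $t\le e$ if and only if $a(t)\le e$, we have $n(t)=n(a(t))$.

If $e\le T$, then (19) holds with $u=R(T)$. If $e>T$, all idling before $T$ occurs before $T-\frac13$, where $U_\nu\le R(T)-(1-c^2)/3$. Then (19) holds with $u=R(T)-(1-c)^2/9$. This proves part 2.

**Uniqueness of the equilibrium outcome.** Following the recommendations is an equilibrium of $\pi^*$. By Theorem 1, any other equilibrium has the same social cost. Its arrival process is obedient, so it equals $m_T^*$ by part 2. ∎

### H. Proof of Corollary 1

The upper bound is the full information cost. For the lower bound, let $b=4/(3c)$. Since $\mathbb E\int(m^*)^2=c$, the Cauchy–Schwarz inequality gives
$$b-V\le\mathbb E\int\big(b-(T-t)\big)^+m_T^*\,dt\le\sqrt{cb^3/3}=\tfrac23b .$$
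So $V\ge4/(9c)$ and $\bar s(\pi^*)\ge\frac{17}{18}-c$.

Now let the prior be exponential with rate $\lambda$, and fix $b>4/(3c)$. Put $x_T(t)=2(b-(T-t))^+/b^2$ for $t\le T$. For $t\ge T_0$, the ratio $\mathbb Ex_T(t)^2/\mathbb Ex_T(t)$ is at most $4e^{\lambda b}/(3b)$. For $t<T_0$, the largest values of $x$ are omitted from this weighted average, so it is no larger. Thus $x$ is feasible for (P) when $\lambda$ is small, and $V\le b/3$. Letting $\lambda\to0$ and then $b\downarrow4/(3c)$ proves the limit. ∎
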